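# How much can a society learn two at a time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who meet in random pairs and both adopt the sum of their log-likelihood ratios. This is the link sequential dynamics of Livan and Marsili, whose simulations did not distinguish it from parallel updating. We prove that on their network with a growing clique of uninformed leaders, the probability of a wrong consensus tends to a positive constant, given by a Beta distribution. We then determine how far a better network can reduce this probability, when every agent has an independent signal of fixed accuracy. Over all connected networks and all meeting rates, the minimum is $N^{-(1+o(1))\log_2N}$, and the complete graph attains it. With equal rates and maximum degree $\Delta\ge(\log N)^{\omega(1)}$, the error is at least $N^{-(1+o(1))\log_2\Delta}$, and good expanders attain this. If a fixed fraction $\Phi<1$ of the population is paired uniformly at random in each step, the base $2$ becomes $2/(1+\Phi)$. In that scheme the error is exponentially small only at $\Phi=1$.

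> *Just the place for a Snark! I have said it thrice:*
> *What I tell you three times is true.*
>
> (L. Carroll, *The Hunting of the Snark*)

## I. Introduction

A majority vote among $N$ independently informed people fails with probability exponentially small in $N$. Conversation need not do as well, because a listener may take the return of an old opinion for new evidence. DeMarzo, Vayanos and Zwiebel [1] call this persuasion bias. We ask how much accuracy it must cost, even in the best designed society.

Livan and Marsili [2] studied the bias among agents who add up their neighbors' log-likelihood ratios, in a network containing a clique of uninformed leaders. For parallel updating they estimated that the error probability vanishes as the society grows. When nodes update one at a time, their simulations showed a persistent error. A footnote of [2] considers a third rule, random link sequential (RLS) dynamics, in which the two ends of a random link pool their information. It reports no significant difference between this rule and parallel updating.

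RLS dynamics is the finite population version of information percolation, introduced by Duffie and Manso [3]. In a continuum of agents nothing is counted twice, and beliefs converge to the truth [4]. For finite populations, quantitative results mostly concern averaging rules. Pairwise averaging recovers the mean signal exactly [5]. DeGroot averaging is accurate when no agent is too influential [6], and its asynchronous version has a consensus of variance $O(1/N)$ on regular graphs [7]. The closest work on non-conservative rules that we know concerns ratio consensus [8, 9]. There the limit is a random convex combination of the inputs. Reference [8] bounds its quadratic error for two agents and simulates larger networks. We know of no earlier determination of the error probability of RLS dynamics in a large finite population.

We obtain three results.

*i)* On the network of [2], the error probability of RLS dynamics has an explicit positive limit as the clique grows (Theorem 1).

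*ii)* If all agents are informed and one pair talks at a time, no network and no choice of meeting rates has error below $N^{-(1+o(1))\log_2N}$. The complete graph attains this bound. For equal rates we also find the best exponent at each maximum degree that grows faster than all powers of $\log N$ (Theorem 2).

*iii)* If a fixed fraction $\Phi<1$ of an informed population is randomly paired in each step, only the constant in the exponent changes (Theorem 3).

Section II defines the model. Section III treats one conversation at a time, Section IV treats simultaneous conversations, and Section V concludes. The longer estimates are in three appendices.

## II. Dynamics and network topology

### A. Networks and initial beliefs

The agents are the nodes of a connected network with adjacency matrix $A$ and maximum degree $\Delta$. They want to learn a state $X=\pm1$, and by symmetry we take $X=+1$.

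An *informed* agent receives an independent signal $s_i$, equal to $+1$ with probability $p\in(1/2,1)$ and to $-1$ with probability $q=1-p$. We fix $p$ and put $x=p-q$. In units of $\log(p/q)$, the agent's initial log-likelihood ratio is $\theta_i(0)=s_i$. An *uninformed* agent has $\theta_i(0)=0$.

The *core-periphery network* of [2] is obtained from a connected $c$-regular graph by turning a set $\mathcal H$ of $n$ mutually non-adjacent nodes into a clique. These are the leaders. They are uninformed, and everybody else is informed.

We write $S(v)=\sum_iv_i$, $v(U)=\sum_{i\in U}v_i$, and $\|v\|$ for the Euclidean norm. Logarithms without a subscript are natural, $L=\log N$, and $N$ is always large.

### B. Belief update dynamics

At each step a random matching of the network is drawn, independently of the signals and of the past, from a fixed distribution called the *protocol*. Every link has positive probability of being used. Each matched pair $i,j$ talks, and both replace their beliefs by $\theta_i+\theta_j$. Thus

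$$\theta(t)=M_t\,\theta(t-1),\qquad M_t=1+B_t,$$

where $B_t$ is the adjacency matrix of the matching.

Let $\Pi=(\pi_{ij})=EB_t$, and let $\lambda$ be its largest eigenvalue. Agent $i$ talks with probability $d_i=\sum_j\pi_{ij}$.

In *RLS dynamics* the matching is a single uniformly chosen link. In *weighted RLS dynamics* it is a single link chosen with arbitrary positive probabilities. A protocol has *concurrency at most* $\Phi$ if, given that any particular link is used, each agent outside that link talks in the same step with probability at most $\Phi$. Both forms of RLS dynamics have concurrency $0$.

### C. The weight of a signal

Put $u(t)=M_t\cdots M_1\mathbf 1$. The following lemma is the standard argument for ratio consensus (see [8, 9]).

**Lemma 1.** *There is a random probability vector $w$, with positive entries and determined by the matchings, such that almost surely*

$$\theta_i(t)/u_i(t)\longrightarrow Y:=\langle w|\theta(0)\rangle\quad\text{for every }i.$$

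*The quantity $\min_i\theta_i(t)/u_i(t)$ is nondecreasing. For every finite stopping time $\tau$,*

$$w\ \propto\ M_1\cdots M_\tau\,w', \tag{1}$$

*where $w'$ has the law of $w$ and is independent of the signals and of the process up to $\tau$.*

*Proof.* A product $Q$ of update matrices replaces the ratio $\theta_i/u_i$ by an average of the old ratios, with weights proportional to $Q_{ij}u_j$. So the minimum cannot fall and the maximum cannot rise.

By connectedness, some finite string of possible matchings has a product with all entries in an interval $[1,K]$. Under this product the weight of $j$ is at least $u_j/(KS(u))$ for every $i$. The range of the ratios therefore shrinks by a factor $1-1/K$. The string occurs infinitely often, so the ratios have a common limit.

The limit is linear in $\theta(0)$, equals $1$ at $\mathbf 1$, and is positive at each coordinate vector. This defines $w$. Applying the same statement after time $\tau$ gives $Y=\langle w'|\theta(\tau)\rangle/\langle w'|u(\tau)\rangle$. Since the $M_t$ are symmetric, this is (1). ∎

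All $u_i(t)$ diverge. Hence the whole society becomes certain of the truth if $Y>0$, and of its opposite if $Y<0$. We define

$$P_{\rm err}=P\{Y\le0\}.$$

All our results also hold for $P\{Y<0\}$.

Let $M$ be a product of a fixed, or independent random, number of independent update matrices, independent of $w$. By (1), $\tilde w=Mw/S(Mw)$ has the law of $w$. Consequently

$$E[f(\tilde w)-f(w)]\le0 \tag{2}$$

whenever the negative part of the difference is integrable. Indeed, equality holds for bounded $f$, and the general case follows by truncating $f$ and applying Fatou's lemma.

## III. Link sequential dynamics

### A. Uninformed leaders

**Theorem 1.** *Fix $c$ and $p$, and run RLS dynamics on the core-periphery network. As $n\to\infty$, for any choice of $N$ and of the underlying regular graphs,*

$$P_{\rm err}\longrightarrow\frac{\Gamma(c)}{\Gamma(cp)\Gamma(cq)}\int_0^{1/2}z^{cp-1}(1-z)^{cq-1}\,dz .$$

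For $c=4$ and $p=3/4$ the limit is $1/8$. For the values $c=4$ and $x=0.16$ used in [2] it is about $0.36$, whereas an agent who talks to nobody errs with probability $0.42$. The estimate of [2] for parallel dynamics tends to zero. So the agreement reported in their footnote cannot persist in large systems under the exchange rule above. We do not know the source of the discrepancy.

The reason for the limit is that a signal inside the clique is copied at a rate comparable to the rate at which new signals enter. The copies form the urn of Blackwell and MacQueen [10] and Hoppe [11]. To show that this early phase fixes the outcome, we use the bounds

$$E\,w(\mathcal H^c)=O(1/n),\qquad E\|w\|^{1/2}=O(n^{-1/4}), \tag{3}$$

proved in Appendix A with constants depending only on $c$.

*Proof of Theorem 1.* Let each link ring at rate one in continuous time. Call a leader *reached* once it has talked to a non-leader or to a reached leader.

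When $j$ leaders are reached, each of the others becomes reached at rate $c+j$. So the order $h_1,h_2,\dots$ in which leaders are reached is uniformly random. Independently of this order and of earlier sources, $h_{j+1}$ is reached from outside with probability $c/(c+j)$, and from each of $h_1,\dots,h_j$ with probability $1/(c+j)$.

If $h_j$ is reached from $h_l$, put $\sigma_j=\sigma_l$. If it is reached from a non-leader, let $\sigma_j$ be that agent's signal, or a fresh independent signal if that one has been used already. The sequence $(\sigma_j)$ is independent of $(h_j)$, and

$$P\{\sigma_{j+1}=1\mid\sigma_1,\dots,\sigma_j\}=\frac{cp+\#\{l\le j:\sigma_l=1\}}{c+j}.$$

This is a Pólya urn. Therefore $K^{-1}\sum_{j\le K}\sigma_j\to2\mathsf B-1$, where $\mathsf B$ has the Beta$(cp,cq)$ law [10].

Fix $K$, and let $\tau$ be the time at which $h_K$ is reached. Then $E\tau=O_K(1/n)$. Let $\mathcal E$ be the event that $\tau\le1/c$ and that, up to time $\tau$,

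- no leader who is already reached talks to a reached leader or to a non-leader;
- every conversation of a non-leader with a leader is that non-leader's first conversation.

The conversations forbidden by the first condition have total rate at most $K^2+cK$. For the second, the clique has at most $cn$ outside neighbors, and the expected number of them who talk by time $\tau$ is at most $c^2nE\tau=O_K(1)$. Each of the at most $K$ arrivals from outside uses a link chosen uniformly among at least $c(n-K)$. Hence $P(\mathcal E)\to1$.

On $\mathcal E$ we have $\theta_{h_j}(\tau)=\sigma_j$ for $j\le K$, and all other leaders have belief zero. Conversations with leaders have not changed the beliefs of non-leaders. So for $l\notin\mathcal H$ we have $|\theta_l(\tau)|\le\tilde u_l(\tau)$, where $\tilde u$ evolves from $\mathbf 1$ using only links between non-leaders. This process is independent of $\tau$, and $E\tilde u_l(t)\le e^{ct}$.

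By (1), $Y$ has the sign of $\langle w'|\theta(\tau)\rangle$. On $\mathcal E$,

$$n\langle w'|\theta(\tau)\rangle=w'(\mathcal H)\sum_{j\le K}\sigma_j+F_1+F_2,$$

where

$$F_1=\sum_{j\le K}\sigma_j\big(nw'_{h_j}-w'(\mathcal H)\big),\qquad F_2=n\sum_{l\notin\mathcal H}w'_l\theta_l(\tau).$$

The variance formula for sampling without replacement gives $E[F_1^2\mid w']\le2Kn\|w'\|^2$. The bound on $\tilde u$ gives $E[|F_2|1_{\mathcal E}\mid w']\le e\,n\,w'(\mathcal H^c)$.

By (3), both $n\|w'\|^2$ and $nw'(\mathcal H^c)$ are tight, and $w'(\mathcal H)\to1$ in probability. Divide by $K$, let $n\to\infty$, and then let $K\to\infty$. The terms $F_1/K$ and $F_2/K$ vanish in probability. Since $\mathsf B$ has no atom at $1/2$, the theorem follows. ∎

### B. The best possible network

We now give everybody a signal and allow any network.

**Theorem 2.** *Suppose all agents are informed. There is a constant $C=C(p)$ with the following properties.*

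*(a) For RLS dynamics on any connected network of maximum degree $\Delta$,*

$$\log P_{\rm err}\ge-\frac{\log N\,\log\Delta}{\log2}-C\log N\log\log N .$$

*(b) For weighted RLS dynamics on any connected network, the same bound holds with $N$ in place of $\Delta$.*

*(c) For RLS dynamics on a $\Delta$-regular network whose second largest adjacency eigenvalue is at most $\Delta/20$,*

$$\log P_{\rm err}\le-\frac{\log N\,\log\Delta}{\log2}+C\log N\log\log N .$$

The complete graph satisfies the hypothesis of (c). Therefore

$$\inf_{\text{networks, rates}}\ \log P_{\rm err}=-\frac{(\log N)^2}{\log2}+O(\log N\log\log N).$$

Parts (a) and (c) agree to leading order whenever $\log\Delta/\log\log N\to\infty$.

The lower bounds come from two misinformed agents who happen to talk to each other repeatedly at the start. Each conversation doubles their confidence, and about $\log_2N$ doublings outweigh the rest of the society. We state this for general protocols, since Section IV needs it too. Put

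$$\beta=\frac{2}{1+\Phi}.$$

**Lemma 2.** *Let all agents be informed, and let the concurrency be at most $\Phi\le\Phi_0<1$. Suppose that a link $ij$ and a number $\Lambda\le N^2$ satisfy*

$$\pi_{ij}\ge\frac{d_i+d_j+\lambda}{\Lambda},\qquad P\Big\{w_i^2\ge\frac{\|w\|^2}{NL^2}\Big\}\ge\frac1{N^2}. \tag{4}$$

*Then $\log P\{Y<0\}\ge-L\log\Lambda/\log\beta-CL\log L$, with $C=C(p,\Phi_0)$.*

*Proof.* Put $D=d_i+d_j+\lambda$ and $\ell=\lfloor1/(LD)\rfloor$. Call a step *quiet* if neither $i$ nor $j$ talks, and an *echo* if they talk to each other. A *run* consists of at most $\ell$ quiet steps followed by an echo.

For $s\le\ell$, the probability of $s$ consecutive quiet steps is at least $1-sD\ge1/2$. So the process begins with a run with probability at least

$$(\ell+1)\pi_{ij}/2\ge1/(2L\Lambda).$$

Let $k$ be the least integer with $\beta^k\ge NL^2$, so that $k=L/\log\beta+O(\log L)$. Let $\tau$ be the time of the $k$-th echo. Suppose that the process begins with $k$ runs, and condition on the types of the steps up to $\tau$. The matrices $M_1,\dots,M_\tau$ are then independent and block diagonal, with one block on $\{i,j\}$ and one on the remaining set $U$.

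The conditional mean of the block on $U$ is symmetric and nonnegative. In an echo its row sums, and hence its operator norm, are at most $1+\Phi$. Quiet steps occur in a run only if $D\le1/L$. Conditioning on a quiet step then at most doubles each $\pi_{ab}$, so the norm is at most $1+2\lambda\le e^{2D}$.

There are at most $k\ell$ quiet steps. Thus $v=M_1\cdots M_\tau w'$ satisfies

$$E[v(U)\mid w',\text{types}]\le\sqrt N\,\|w'\|\,(1+\Phi)^ke^{2k/L},\qquad v_i+v_j\ge2^kw'_i .$$

If $w'$ lies in the event in (4), the ratio of the first bound to the second is at most $NL\,e^{2k/L}\beta^{-k}=O(1/L)$. By Markov's inequality and (1), we then have $w_i+w_j>1/2$ with conditional probability at least $1/2$. If also $s_i=s_j=-1$, then $Y<0$. Altogether,

$$P\{Y<0\}\ge\frac{q^2}{2N^2}\,(2L\Lambda)^{-k}.\qquad∎$$

*Proof of Theorem 2(a).* Some agent $i$ has the largest weight with probability at least $1/N$, and on that event $w_i^2\ge\|w\|^2/N$. Take any neighbor $j$. All links have the same probability $\pi$, and $d_i,d_j,\lambda\le\Delta\pi$. So (4) holds with $\Lambda=3\Delta$. ∎

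Part (b) needs more, because a designer could try to give the influential agents very low meeting rates. Appendix B shows that this cannot succeed. Part (c), proved in Appendix C, shows that on an expander no other route to error is more likely, to leading order in the exponent.

## IV. General dynamics

Following [2], we next vary the fraction of agents who act in one step. In *uniform $\Phi$-matching dynamics*, each step uses a uniformly random matching of $\Phi N/2$ pairs in the complete graph. The case $\Phi=2/N$ is RLS dynamics. Call a protocol *balanced* if all $d_i$ are equal.

**Theorem 3.** *Suppose all agents are informed, and let $\Phi\le\Phi_0<1$. The constants below depend only on $p$ and $\Phi_0$.*

*(a) Every balanced protocol of concurrency at most $\Phi$, on a connected network of maximum degree $\Delta$, satisfies*

$$\log P_{\rm err}\ge-\frac{\log N\,\log\Delta}{\log\frac{2}{1+\Phi}}-C\log N\log\log N .$$

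*(b) Uniform $\Phi$-matching dynamics satisfies*

$$\log P_{\rm err}=-\frac{(\log N)^2}{\log\frac{2}{1+\Phi}}+O(\log N\log\log N).$$

*Proof.* In a balanced protocol every $d_i$ equals $\lambda$, and every agent $i$ has a link with $\pi_{ij}\ge\lambda/\Delta$. Choose $i$ as in the proof of Theorem 2(a). Then (4) holds with $\Lambda=3\Delta$, which proves (a).

Uniform $\Phi$-matching dynamics is balanced and has concurrency $(\Phi N-2)/(N-2)\le\Phi$. So (a) gives the lower bound in (b). The upper bound is proved in Appendix C. ∎

At $\Phi=1$ everybody talks in every step. Then $u(t)=2^t\mathbf 1$ and $S(\theta(t))=2^tS(\theta(0))$. Hence $Y$ is exactly the mean signal, and $P_{\rm err}\le e^{-x^2N/2}$. The limit $\Phi\to1$ is therefore singular. Leaving a random one percent of the agents idle in each step reduces $-\log P_{\rm err}$ from order $N$ to order $(\log N)^2$.

The same observation shows why (a) assumes a bound on concurrency rather than on $d_i$. A protocol that sometimes uses a perfect matching, and otherwise does nothing, also computes the mean signal.

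## V. Conclusions

Under pairwise exchange, the accuracy of a large uninformed clique depends only on the signal quality and the number $c$ of outside contacts per leader. A better network can make the error vanish. When everybody is informed and conversations take place one at a time, however, the best attainable value of $-\log P_{\rm err}$ is $(1+o(1))(\log N)^2/\log2$. By this measure, $N$ people in conversation are worth a vote among a number of people of order $(\log N)^2$.

Our universal lower bounds assume that all agents are informed. We have not shown that they persist when uninformed agents may be placed freely. For bounded or polylogarithmic degrees, our error term is too large to identify the exponent. Unbalanced protocols with simultaneous conversations also remain open.

## Appendix A: Weights in the core-periphery network

We prove (3). Write $z=w(\mathcal H)$, $y=1-z$ and $R=\|w\|^2$. For a link $e=ij$, put $a_e=w_i+w_j\le1$. The sum of $a_e$ is $(n-1)z$ over clique links and $c$ over the other links.

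A conversation on a clique link changes $z$ to $(z+a_e)/(1+a_e)$. Since $a_e\le z$, and $\log(1+s)\ge s\log2$ on $[0,1]$, it increases $\log z$ by

$$\log\Big(1+\frac{a_ey}{z(1+a_e)}\Big)\ge\frac{a_ey}{3z}.$$

Any other conversation decreases $\log z$ by at most $a_e$. Summing over links and applying (2) gives

$$Ey\le\frac{3c}{n-1}.$$

A conversation on $e$ multiplies $R$ by $(1+b_e)/(1+a_e)^2$, where $b_e=(w_i^2+w_j^2+4w_iw_j)/R$. The sum of $b_e$ is at most $n-1+2z^2/R$ over clique links and at most $3c$ over the others.

Put $\kappa=1-2^{-1/2}>1/4$. By convexity of $(1+a)^{-1/2}$ on $[0,1]$,

$$(1+b_e)^{1/4}(1+a_e)^{-1/2}\le1+b_e/4-\kappa a_e .$$

One step does not change $ER^{1/4}$, so

$$0\le E\,R^{1/4}\Big[\frac{n-1}4+\frac{z^2}{2R}+\frac{3c}4-\kappa(n-1)(1-y)\Big].$$

We have $z^2/n\le R\le1$, and therefore $z^2R^{-3/4}\le n^{3/4}$. Together with the bound on $Ey$, this gives

$$(\kappa-\tfrac14)(n-1)\,ER^{1/4}\le\tfrac12n^{3/4}+2c .\qquad∎$$

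## Appendix B: Unequal link probabilities

We prove Theorem 2(b). Let $\gamma=E\log S(Mw)$, where $M$ is one update matrix independent of $w$. This is the typical growth rate of beliefs. We first show that it is within a factor $O(L)$ of $\lambda$, and then use this to find a link satisfying (4).

**A dense pair of sets.** For nonempty sets $U,V$, possibly overlapping, write $\Pi(U,V)=\sum_{i\in U,j\in V}\pi_{ij}$. Let $\mu$ be the maximum of $\Pi(U,V)/\sqrt{|U||V|}$.

We use a known level set argument (compare [12]). Order the entries of the unit Perron vector of $\Pi$ as $\phi_1\ge\dots\ge\phi_N$, and put $\phi_{N+1}=0$. Writing $\phi$ as a combination of indicators of initial segments gives

$$\lambda\le\mu\Big(\sum_k(\phi_k-\phi_{k+1})\sqrt k\Big)^2\le\mu\Big(\sum_k\frac{\phi_k}{\sqrt k}\Big)^2\le\mu(1+L).$$

Take a maximizing pair with $|U|\le|V|$. Deleting one element cannot increase the ratio. Hence, for all $i\in U$ and $l\in V$,

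$$\Pi(\{i\},V)\ge b:=\frac{\Pi(U,V)}{2|U|},\qquad\Pi(U,\{l\})\ge a:=\frac{\Pi(U,V)}{2|V|}.$$

(For a singleton set the corresponding bound is immediate.) Put $h=(ab)^{-1/2}=2/\mu$, and note that $ah\le1$.

**The growth rate.** Let each link $ij$ ring at rate $\pi_{ij}$, so that the total rate is one. Let $Q$ be the product of the updates during $[0,2h]$. For $i\in U$, let $\mathcal A_i$ be the event that, for some $l\in V$, the link $il$ rings in $[0,h]$ and a link between $l$ and $U$ rings in $(h,2h]$.

We claim that $P(\mathcal A_i)\ge1/9$. If $\pi_{il}h\ge1$ for some $l\in V$, that link rings in both halves with probability at least $(1-1/e)^2$.

Otherwise, let $W$ be the set of $l\in V$ whom $i$ meets in the first half. It contains each $l\in V$ independently, with probability at least $\pi_{il}h/2$. The links between $W$ and $U$ have total rate at least $a|W|/2$. Thus

$$1-P(\mathcal A_i)\le Ee^{-ah|W|/2}\le\prod_{l\in V}\Big(1-\frac{\pi_{il}h}2\cdot\frac{ah}4\Big)\le e^{-1/8}<\frac89 .$$

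The entries of $Q$ count paths that follow conversations in time order. So $\sum_{j\in U}Q_{ji}\ge1+1_{\mathcal A_i}$ for $i\in U$. For $w$ independent of $Q$, it follows that

$$E\log\frac{(Qw)(U)}{w(U)}\ge\frac{\log2}{9}.$$

By stationarity and telescoping, $E\log S(Qw)=2h\gamma$. Now (2), applied to $f(w)=\log w(U)$, gives $2h\gamma\ge(\log2)/9$. For large $N$ this yields

$$\gamma\ge\frac{\lambda}{60L}.$$

**A suitable link.** Put $\omega_i=w_i^2/\|w\|^2$. A conversation on $ij$ increases the squared norm by at most $3(w_i^2+w_j^2)$. Stationarity of the bounded function $\log\|w\|$ therefore gives

$$2\gamma=E\log\frac{\|Mw\|^2}{\|w\|^2}\le3\sum_id_iE\omega_i .$$

With $\delta=1/(360L)$, we obtain $\sum_id_iE\omega_i\ge4\delta\lambda$.

Agents with $d_i<\delta\lambda$ contribute at most $\delta\lambda$ to this sum. The events $\{\omega_i<\delta/N\}$ also contribute at most $\delta\lambda$, because $\sum_id_i\le N\lambda$. Since $\omega_i\le1$, some agent $i$ satisfies

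$$d_i\ge\delta\lambda,\qquad P\{\omega_i\ge\delta/N\}\ge\delta/N .$$

For this agent,

$$\sum_j(d_i+d_j+\lambda)\le Nd_i+2N\lambda\le\frac{3N}{\delta}\sum_j\pi_{ij}.$$

So for large $N$ some link $ij$ satisfies (4) with $\Lambda=3N/\delta=O(NL)$. Lemma 2 with $\Phi=0$ completes the proof. ∎

## Appendix C: The upper bounds

We treat two cases together.

- **Case A** is the setting of Theorem 2(c). We put $\Phi=2/N$, so that $\log\beta=\log2-O(1/N)$.
- **Case B** is uniform $\Phi$-matching dynamics, with $\Delta=N-1$.

In both cases $\Pi=\Phi A/\Delta$, and the second eigenvalue of $A$ is at most $\Delta/20$. We must prove

$$\log P_{\rm err}\le-\frac{L\log\Delta}{\log\beta}+O(L\log L). \tag{5}$$

This is trivial if $\Delta<2L^8$, so assume otherwise. Put

$$g=1+\Phi,\qquad k=\Big\lfloor\frac{\log(\Delta/L^8)}{\log\beta}\Big\rfloor=O(L).$$

Let $\ell$ be the least integer with $a:=g^\ell\ge2$. Then $a\le4$ and $\log2\le\Phi\ell\le2$. We follow the process up to time $T=J\ell$, where $J=\lceil L^4\rceil$. Thus $L^4\log2\le\Phi T\le3L^4$ and $g^T\ge2^{L^4}$.

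We show that, with the required probability, no belief becomes very large before time $T$, the total belief stays positive, and every agent shares its sign at time $T$.

### 1. Two sampling inequalities

Let $I$ be the set of agents who talk in one step. If $\max_i|y_i|\le1/2$, then

$$E\,e^{y(I)-\Phi S(y)}\le e^{2\Phi\|y\|^2}. \tag{6}$$

In Case A, each end of the link is uniform, so $Ee^{y(I)}\le N^{-1}\sum_ie^{2y_i}$. In Case B, Maclaurin's inequality gives $Ee^{y(I)}\le(N^{-1}\sum_ie^{y_i})^{\Phi N}$. In both cases (6) follows from $e^s\le1+s+s^2$ for $|s|\le1$. Scaling $y$ to zero also gives $\operatorname{Var}y(I)\le4\Phi\|y\|^2$ for every $y$.

Next, let $D$ be a set of at most $k$ agents, and let $\mathcal F$ be the set of matched pairs inside $D$. For a fixed matching $F$ inside $D$, let $D_F$ be the agents of $D$ that it does not cover. For any numbers $\rho_i\ge1$,

$$E\Big[1_{\{\mathcal F=F\}}\prod_{i\in I\cap D_F}\rho_i\Big]\le\Big(\frac{2\Phi}\Delta\Big)^{|F|}\prod_{i\in D_F}\big(1+\Phi(\rho_i-1)\big). \tag{7}$$

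In Case A, the left side is zero if $|F|\ge2$, at most $\Phi/\Delta$ if $|F|=1$, and at most $1+\Phi\sum_{i\in D}(\rho_i-1)$ if $F$ is empty.

In Case B, the matching contains $F$ with probability at most $(\Phi/(N-k))^{|F|}$. Given this, any $r$ other specified agents all talk with probability at most $\Phi^r$. Expanding $\prod_{i\in D_F}(1+1_{\{i\in I\}}(\rho_i-1))$ proves (7).

### 2. No belief becomes very large

As usual for linear particle systems [13], the moments of a given order obey a closed recursion. We bound it using weights chosen to remain effective up to order $k$. Put $\nu=\log_2\beta$ and

$$h_0=1,\qquad h_l=(2k)^{l-1}(l!)^\nu\quad(l\ge1).$$

For a multi-index $\alpha$, write $h(\alpha)=\prod_ih_{\alpha_i}$ and $u^\alpha=\prod_iu_i^{\alpha_i}$. Define

$$H_t=\max_{|\alpha|=k}\frac{E\,u(t)^\alpha}{h(\alpha)},\qquad\text{so that }H_0\le1.$$

Since $2^{1-\nu}=g$, for $1\le l\le k$ we have

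$$\rho(l):=\frac1{h_l}\sum_{s=0}^l\binom lsh_sh_{l-s}=2+\frac1{2k}\sum_{0<s<l}\binom ls^{1-\nu}\le2+\frac{(l-1)g^l}{2k}.$$

It follows that

$$1+\Phi(\rho(l)-1)\le g^l,\qquad\frac{\rho(l)h_l}{h_sh_{l-s}}\le6k\beta^kg^l\quad(0<s<l). \tag{8}$$

The first inequality is an equality for $l=1$. For $l\ge2$ its left side is at most $g+\Phi g^l/2\le g^{l-1}+\Phi g^{l-1}=g^l$. The second follows from $\rho(l)\le3g^l$ and $h_l/(h_sh_{l-s})=2k\binom ls^\nu\le2k\beta^k$.

Fix $\alpha$ with support $D$, and condition on the next matching. A matched pair $ij$ contributes the factor $(u_i+u_j)^{\alpha_i+\alpha_j}$ to $u(t+1)^\alpha$. Expand these factors and bound the expectation of each monomial using $H_t$. By the second inequality in (8),

$$\frac{E[u(t+1)^\alpha\mid\text{matching}]}{h(\alpha)}\le H_t\prod_{ij\in\mathcal F}\big(6k\beta^kg^{\alpha_i+\alpha_j}\big)\prod_{i\in I\cap D_{\mathcal F}}\rho(\alpha_i).$$

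Now average using (7) and the first inequality in (8). There are at most $k^2/2$ pairs in $D$, and $\beta^k\le\Delta/L^8$. So

$$H_{t+1}\le H_t\,g^k\Big(1+\frac{12k\beta^k\Phi}{\Delta}\Big)^{k^2/2}\le H_t\,g^k\,e^{6k^3\Phi/L^8}.$$

Since $\Phi T\le3L^4$ and $k=O(L)$, we get $H_t\le2g^{kt}$ for $t\le T$. In particular, $Eu_i(t)^k\le2(2k^2)^kg^{kt}$. Markov's inequality and a union bound give

$$P\Big\{\max_{i,\ t\le T}g^{-t}u_i(t)>\frac N{L^8}\Big\}\le2N(T+1)\Big(\frac{2k^2L^8}{N}\Big)^k. \tag{9}$$

As $T=O(NL^4)$, the logarithm of the right side satisfies the bound in (5). All the remaining exceptional events will have probability $e^{-\Omega(L^3)}$, which is negligible in comparison.

### 3. The total belief stays positive

Let $u^\pm(t)$ evolve from the indicator vectors of $\{i:s_i=\pm1\}$. Then $u=u^++u^-$ and $\theta=u^+-u^-$. Put $Z_t^\pm=g^{-t}S(u^\pm(t))$.

Let $\tau$ be the first time at which $\max_ig^{-t}u_i(t)>N/L^8$, or at which $|Z_t^\pm-Z_0^\pm|>xN/8$ for one of the signs.

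The increment of $Z^\pm$ is $y(I)-\Phi S(y)$, with $y=g^{-t-1}u^\pm(t)$. For $t<\tau$ we have $0\le y_i\le N/L^8$ and $\|y\|^2\le2N^2/L^8$. Apply (6) to $\pm L^3y/N$ at each step before $\tau\wedge T$. This gives

$$P\{|Z^\pm_{\tau\wedge T}-Z_0^\pm|>xN/8\}\le2e^{-xL^3/8+12L^2}.$$

So $P\{\tau\le T\}$ is at most the bound (9) plus $e^{-\Omega(L^3)}$.

By Hoeffding's inequality, $\sum_is_i\ge xN/2$ except with probability $e^{-x^2N/8}$. If this holds and $\tau>T$, then

$$\frac{S(\theta(T))}{S(u(T))}\ge\frac x5 . \tag{10}$$

We also note that, for $t<\tau$,

$$S(u(t))\ge\tfrac34Ng^t,\qquad\frac{\|u(t)\|^2}{S(u(t))^2}\le\frac2{L^8}. \tag{11}$$

### 4. Disagreement grows slowly

For a fixed vector $v$ and one update $M$, the eigenvalue assumption and the variance bound give

$$E\|Mv\|^2=g\|v\|^2+2\langle v|\Pi v\rangle\le g^{1.1}\|v\|^2+\frac{2\Phi}NS(v)^2,$$

$$E\,S(Mv)^2\le g^2S(v)^2+4\Phi\|v\|^2 .$$

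The sum of these two moments grows by at most a factor $1+6\Phi$ per step, and $\Phi\ell\le2$. So if $S(v)=0$ and $Q$ is a product of $\ell$ updates,

$$E\,S(Qv)^2\le e^{12}\|v\|^2,\qquad E\|Qv\|^2\le a^{1.1}\big(1+O(1/N)\big)\|v\|^2 . \tag{12}$$

At time $j\ell$, define $v_j=\theta-\frac{S(\theta)}{S(u)}u$. This vector has sum zero, and $\|v_0\|^2\le N$. If $Q$ is the product of the next $\ell$ updates, then

$$v_{j+1}=Qv_j-S(Qv_j)\,\frac{u((j+1)\ell)}{S(u((j+1)\ell))}.$$

Put $m_j=(E[\|v_j\|^21_{\{\tau>j\ell\}}])^{1/2}$. Minkowski's inequality, (11) and (12) give

$$m_{j+1}\le(a^{0.55}+o(1))\,m_j\le a^{0.6}m_j .$$

Hence $m_J^2\le Ng^{1.2T}$, and

$$P\{\tau>T,\ \|v_J\|>g^{0.7T}\}\le Ng^{-0.2T}. \tag{13}$$

### 5. Every agent is reached

Consider a rumor that starts at one agent and is passed on in every conversation. Suppose $r$ agents know it. In the next step it reaches $\xi\le r$ new agents. The eigenvalue assumption implies that at least $0.95\,\Delta r(N-r)/N$ links leave the informed set, so $E\xi\ge0.95\,\Phi r(N-r)/N$.

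The quantity $\psi=N/r-1$ decreases by at least $N\xi/(2r^2)$, whose mean is at least $\Phi\psi/3$. Initially $\psi<N$, and $\psi\ge1/N$ until everybody knows the rumor. A union bound over the source shows that a product of $s$ updates has all entries at least $1$, except with probability $N^3e^{-\Phi s/3}$.

Apply this to the last $s=\lceil T/10\rceil$ steps before $T$. Except with probability $e^{-\Omega(L^4)}$, on $\{\tau>T\}$ we obtain from (11)

$$\min_iu_i(T)\ge S(u(T-s))\ge g^{0.8T}.$$

Combine this with (10) and (13). Outside all the exceptional events,

$$\theta_i(T)\ge\tfrac x5\,g^{0.8T}-g^{0.7T}>0\quad\text{for every }i .$$

Lemma 1 then gives $Y>0$. This proves (5), and with it Theorem 2(c) and the upper bound in Theorem 3(b). ∎

## References

[1] P. M. DeMarzo, D. Vayanos and J. Zwiebel, *Persuasion bias, social influence, and unidimensional opinions*, Q. J. Econ. **118**, 909 (2003).

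[2] G. Livan and M. Marsili, *What do leaders know?*, arXiv:1306.3830 (2013).

[3] D. Duffie and G. Manso, *Information percolation in large markets*, Am. Econ. Rev. Papers and Proceedings **97**, 203 (2007).

[4] D. Duffie, G. Giroux and G. Manso, *Information percolation*, arXiv:0811.3024.

[5] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, *Randomized gossip algorithms*, IEEE Trans. Inf. Theory **52**, 2508 (2006).

[6] B. Golub and M. O. Jackson, *Naïve learning in social networks and the wisdom of crowds*, Am. Econ. J. Microecon. **2**, 112 (2010).

[7] D. Elboim, Y. Peres and R. Peretz, *The asynchronous DeGroot dynamics*, arXiv:2209.05764.

[8] B. Gerencsér and J. M. Hendrickx, *Push sum with transmission failures*, arXiv:1504.08193.

[9] B. Gerencsér and L. Gerencsér, *Tight bounds on the convergence rate of generalized ratio consensus algorithms*, arXiv:1901.11374.

[10] D. Blackwell and J. B. MacQueen, *Ferguson distributions via Pólya urn schemes*, Ann. Statist. **1**, 353 (1973).

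[11] F. M. Hoppe, *Pólya-like urns and the Ewens' sampling formula*, J. Math. Biol. **20**, 91 (1984).

[12] B. Bollobás and V. Nikiforov, *Hermitian matrices and graphs: singular values and discrepancy*, Discrete Math. **285**, 17 (2004).

[13] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985), Chapter IX.
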